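# Stochastic MPC for offset-free tracking on the largest reference set of deterministic controllers under scalar mean-variance chance constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study output tracking for networks of linear systems with additive noise. Only a covariance bound is known, and each disturbance has zero mean given the others. Assuming compact constraints, one strictly admissible operating point and initial feasibility, we construct a stochastic model predictive controller whose tube gain follows the reference. It is recursively feasible and meets the chance constraints in closed loop. Once the reference is constant, the expected output converges exponentially to the nearest point of an explicit convex set. If every chance constraint is a one- or two-sided bound on a scalar, this set is maximal: no deterministic causal controller, linear or not, can steer the mean state and input to a steady-state with any other output, uniformly over the noise class. For general polytopes we prove maximality up to an explicit factor in the noise level. Two examples show that an earlier convergence claim fails and that every fixed gain can miss all but an exponentially small fraction of the set.

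## I. Introduction

Model Predictive Control (MPC) for tracking treats a steady-state as a decision variable. The optimization problem then stays feasible when the setpoint jumps, and the output converges to the best admissible value [1]. Stochastic MPC (SMPC) adds a tube controller and tightens the constraints by the spread of the resulting error. The set of admissible outputs now depends on the tube gain. This raises two questions: which references can be tracked at all, and can one MPC track all of them?

#### Similar work

Mark and Liu [2] combine [1] with Probabilistic Reachable Sets (PRS), a fixed structured gain and the conditional initialization of [3]. For central convex unimodal noise, their Theorem 1 asserts recursive feasibility, closed-loop chance constraint satisfaction and convergence of the expected output, without a rate. The tracking SMPC of [4] stabilizes a robust invariant set around the setpoint under bounded noise.

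For regulation with a fixed gain, closed-loop guarantees follow from indirect feedback [5], [6] or from an interpolated initial state [7]. The scheme in [8] optimizes the feedback online for Gaussian noise and bounds the average cost.

The best *linear* controller under mean-variance chance constraints is found in [9]. Linear or affine policies are optimal in certain distributionally robust control problems [10], [11]. In [12], history-dependent affine policies are reduced to Markov policies, while their optimality among nonlinear policies under chance constraints is left open. To our knowledge, the set of references trackable by general causal controllers has not been determined.

#### Contribution

Theorem 1 proves the three assertions of [2, Thm. 1] for a modified controller, assuming one strictly admissible operating point. It needs neither unimodality nor identically distributed noise. Convergence is exponential and follows from a bound that holds for every disturbance sequence. The limit is optimal over the admissible outputs of *all* stabilizing gains. A modification is necessary, since the convergence assertion of [2] is false for the controller given there (Section V-A).

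Theorem 2 is the converse. For scalar chance constraints, no deterministic causal controller tracks a larger set uniformly over the noise class. For polytopic constraints the same holds up to a factor in the noise level that depends only on the rank and probability level of each constraint.

The gains needed for the full set are dense in general. With a fixed structured gain, the scheme has the distributed form of [2] and tracks the admissible outputs of that gain.

#### Outline

Section II states the problem and Section III builds the controller. Section IV discusses its synthesis and gives the main results. Section V contains the examples. The proofs are collected in the appendix.

## II. Preliminaries and problem statement

### A. Notations

We write $\mathrm{col}(\cdot)$ for stacking, $\mathbf 1$ for the vector of ones, $\preceq$ for the semidefinite order and $\|x\|_P^2=x^\top Px$. Vector inequalities are componentwise. For a gain $K$, let $A_K=A+BK$ and $L_K=\mathrm{col}(I,K)$. The gain is stabilizing if $A_K$ is Schur. A square matrix $S$ of size $n+m$ has blocks $S_{xx},S_{xu},S_{ux},S_{uu}$.

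### B. Stochastic dynamics and chance constraints

Stacking $M$ coupled subsystems gives

$$x(k+1)=Ax(k)+Bu(k)+w(k),\qquad y(k)=Cx(k),\tag{1}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and deterministic $x(0)$. Put $\xi=\mathrm{col}(x,u)$ and $\Xi=\{\xi\mid G\xi\le b\}$. The rows $g_r^\top\neq0$ of $G$ are partitioned into groups $\mathcal I$, and each group carries a chance constraint

$$\mathbb P\big(G_{\mathcal I}\,\xi(k)\le b_{\mathcal I}\big)\ge p_{\mathcal I},\qquad p_{\mathcal I}\in(0,1).\tag{2}$$

The local and coupled constraints of [2] have this form. A group is *one-sided* if it has one row, and *two-sided* if $\mathcal I=\{r,r'\}$ with $g_{r'}=-g_r$. Groups of these two kinds are called *scalar*.

**Assumption 1.** The set $\Xi$ is nonempty and compact. In particular, the $g_r$ span $\mathbb R^{n+m}$.

**Assumption 2.** For a known $\Sigma^w\succ0$, the law of the disturbance sequence belongs to the class $\mathcal W$ defined by

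$$\mathbb E\{w(k)\mid w(j),\ j\ne k\}=0,\qquad \mathbb E\{w(k)w(k)^\top\}\preceq\Sigma^w\qquad\forall k\ge0.\tag{3}$$

Subject to the covariance bound, $\mathcal W$ contains all independent zero-mean sequences. It also contains sequences that are independent and zero-mean given a hidden regime.

**Definition 1 (Trackability).** A vector $\theta\in\mathbb R^{n+m}$ is *trackable* if there are an initial state, a time $k'$ and a deterministic causal controller $u(k)=\pi_k(x(0),\dots,x(k))$ such that (2) holds for all $k\ge k'$ and all laws in $\mathcal W$, and

$$\lim_{k\to\infty}\ \sup_{\mathcal W}\ \|\mathbb E\{\xi(k)\}-\theta\|=0.\tag{4}$$

The measurable maps $\pi_k$ may be nonlinear, discontinuous and centralized.

## III. Stochastic MPC for reference tracking

### A. Controller structure

We apply the tube controller

$$u(k)=v(0|k)+K_k\big(x(k)-z(0|k)\big),\tag{5}$$

where the nominal predictions obey

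$$z(t+1|k)=Az(t|k)+Bv(t|k).\tag{6}$$

The gains $K_k$ are defined in Section III-D. They depend on the reference sequence $y_{ref}(\cdot)$, which is deterministic and revealed online. They do not depend on the noise.

### B. Steady-states and objective function

Let $\Theta$ be the subspace of steady-states $\theta=\mathrm{col}(z_s,v_s)$, that is, $z_s=Az_s+Bv_s$. We keep the cost of [1], [2],

$$J=\|z(N|k)-z_s\|_P^2+\sum_{t=0}^{N-1}\Big(\|z(t|k)-z_s\|_Q^2+\|v(t|k)-v_s\|_R^2\Big)+\|Cz_s-y_{ref}(k)\|_T^2,\tag{7}$$

with positive definite weights.

### C. Chance constraint reformulation

For $r\in\mathcal I$ define $\kappa_r>0$ by

$$\kappa_r^2=\frac{p_{\mathcal I}}{1-p_{\mathcal I}}\ \text{ if }\mathcal I\text{ is one-sided},\qquad \kappa_r^2=\frac{\operatorname{rank}G_{\mathcal I}}{1-p_{\mathcal I}}\ \text{ otherwise}.$$

The PRS of a two-sided group may be shifted off center, as in the exact two-sided bound of [13], [14]. Let $\mathcal C$ be the space of vectors $c$ with $c_{r'}=-c_r$ on two-sided groups and $c_r=0$ on all other rows. For $S\succeq0$ and $c\in\mathcal C$, the back-off is

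$$[s(S,c)]_r=c_r+\kappa_r\sqrt{g_r^\top Sg_r+c_r^2}\ \ge0.\tag{8}$$

Given gains $K_j$ and shifts $c^{(j)}$, the back-off at absolute time $j$ is

$$s^{(j)}=s\big(L_{K_j}\Sigma_jL_{K_j}^\top,c^{(j)}\big),\qquad \Sigma_{j+1}=A_{K_j}\Sigma_jA_{K_j}^\top+\Sigma^w,\quad\Sigma_0=0.\tag{9}$$

For stabilizing $K$, let $\Sigma(K)$ solve $\Sigma=A_K\Sigma A_K^\top+\Sigma^w$. Put $S(K)=L_K\Sigma(K)L_K^\top$ and $\sigma_r(K)=\sqrt{g_r^\top S(K)g_r}$.

**Definition 2 (Admissible operating points).** An operating point is a triple $a=(\theta,c,K)$ with $\theta\in\Theta$, $c\in\mathcal C$ and $K$ stabilizing. Write $s(a)=s(S(K),c)$. The admissible operating points and outputs are

$$\mathbb A=\{a\mid G\theta+s(a)\le b\},\qquad \mathbb Y=\{Cz_s\mid a\in\mathbb A\}.\tag{10}$$

**Assumption 3.** There are an operating point $a^\circ=(\theta^\circ,c^\circ,K^\circ)$ and $\delta>0$ with $G\theta^\circ+s(a^\circ)\le b-2\delta\mathbf 1$.

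By Lemma 2 in the appendix, $\mathbb A$ is compact and $\mathbb Y$ is convex. For each reference we fix a *target*

$$a^*(y_{ref})\in\arg\min_{a\in\mathbb A}\|Cz_s-y_{ref}\|_T^2.\tag{11}$$

Its output $\tilde y_s$ is the unique point of $\mathbb Y$ nearest to $y_{ref}$ in $\|\cdot\|_T$.

**Remark 1.** The distribution-free PRS of [2] tightens a state row $h$ by at least

$$\sum_i|h_i|\sqrt{\frac{n\,[\Sigma(K)]_{ii}}{1-p_{\mathcal I}}}\ \ge\ \sqrt{\frac{n\,h^\top\Sigma(K)h}{1-p_{\mathcal I}}},$$

and similarly for inputs. This is at least (8) with $c=0$. Hence $\mathbb Y$ contains the corresponding admissible outputs of [2] for every gain. Assumption 3 holds whenever those tightened sets contain a steady-state in their interior.

### D. Gain schedule

Stabilizing gains do not form a convex set, but closed-loop responses do [15]. We therefore interpolate responses and then return to a static gain. For operating points $a,a'$ and $\mu\in[0,1]$, let

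$$\Phi_t=(1-\mu)L_KA_K^t+\mu L_{K'}A_{K'}^t,\qquad S=\sum_{t\ge0}\Phi_t\Sigma^w\Phi_t^\top,\tag{12}$$

$$\beta(a,a',\mu)=\big((1-\mu)\theta+\mu\theta',\ (1-\mu)c+\mu c',\ S_{ux}S_{xx}^{-1}\big).$$

The matrix $S$ is obtained from $\Sigma(K)$, $\Sigma(K')$ and the solution of $X=A_KXA_{K'}^\top+\Sigma^w$.

Let $a_j^*=a^*(y_{ref}(\max\{j-N,0\}))$, with steady-state $\theta_j^*=\mathrm{col}(z_j^*,v_j^*)$. Fix a step size $\eta\in(0,1/2]$. For $j\le N$ set $\mu_j=\omega_j=1$ and $\hat a_j=a_j^*$. For $j\ge N$ take one of two steps.

- *Approach*, if $a_{j+1}^*=a_j^*$ and $\omega_j=\mu_j$: set $\hat a_{j+1}=a_{j+1}^*$ and $\omega_{j+1}=\mu_{j+1}=(1-\eta)\mu_j$.
- *Retreat*, otherwise: set $\hat a_{j+1}=\hat a_j$, $\omega_{j+1}=1$ and $\mu_{j+1}=\min\{1,(1+\eta)\mu_j\}$.

The scheduled operating point is

$$a_j=(\bar\theta_j,c^{(j)},K_j)=\beta(\hat a_j,a^\circ,\mu_j).\tag{13}$$

After a reference change, the schedule thus returns to $a^\circ$ and then approaches the new target. Its speed is proportional to its margin, which allows targets on the boundary of $\mathbb A$. At time $k$ the schedule is known up to index $k+N$.

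Choose a constant

$$D\ge\max\{\|\xi-\xi'\|_\infty+\psi\mid G\xi+\psi\mathbf 1\le b,\ \psi\ge0,\ \xi'\in\Xi\}.$$

The nominal constraint set $\mathbb Z_j$ consists of all $\mathrm{col}(z,v)$ with

$$G\,\mathrm{col}(z,v)\le b-s^{(j)},\tag{14a}$$

$$\|v-v_j^*-K_j(z-z_j^*)\|_\infty\le(1+\|K_j\|_\infty)D\omega_j.\tag{14b}$$

Constraint (14b) is redundant when $\omega_j=1$. As it shrinks, it removes the bias that re-optimization under noise would otherwise cause. Enforcing convergence by a constraint is familiar from contractive MPC [16].

### E. Terminal set for tracking

Scaling a Lyapunov matrix of $A_{K^\circ}$ gives $P_f\succ0$ and $\rho\in(0,1)$ such that, for all $z$,

$$\|A_{K^\circ}z\|_{P_f}\le\rho\|z\|_{P_f},\qquad\max\{\|GL_{K^\circ}z\|_\infty,\|L_{K^\circ}z\|_\infty\}\le\|z\|_{P_f}.$$

As in [17], the radius $\psi$ of the terminal set is optimized online. Let $\Pi_j$ be the polyhedron of all $(\theta,\psi)\in\Theta\times\mathbb R$ with

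$$G\theta+\psi\mathbf 1\le b-s(a_j)-\delta\mu_j\mathbf 1,\qquad\psi\ge\delta\mu_j,\qquad\|\theta-\theta_j^*\|_\infty+\psi\le D\omega_j.\tag{15}$$

The terminal constraint is

$$(\theta,\psi)\in\Pi_{k+N},\qquad\|z(N|k)-z_s\|_{P_f}\le\psi.\tag{16}$$

### F. Initial constraints

Following [7], and with $z(1|-1)=x(0)$, we require

$$z(0|k)=\lambda_kz(1|k-1)+(1-\lambda_k)x(k),\qquad\lambda_k\in[0,1].\tag{17}$$

The values $\lambda_k=0$ and $\lambda_k=1$ are Modes 1 and 2 of [2].

### G. MPC optimization problem

At time $k$ we consider

$$\min_{z,v,\theta,\psi,\lambda_k}J\quad\text{s.t.}\quad(6),\ (16),\ (17),\quad\mathrm{col}(z(t|k),v(t|k))\in\mathbb Z_{k+t},\ \ t=0,\dots,N-1.\tag{18}$$

This convex problem has linear constraints and one second-order cone constraint. It has two more scalar variables than the problem in [2].

The controller may use *any feasible point* of (18), selected as a measurable function of the past. In particular, it may use Mode 1 whenever that is feasible.

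## IV. Distributed synthesis

### A. Target

By Lemma 1, problem (11) is equivalent to a convex problem in $\theta$, $c$ and the square-summable closed-loop response $(\Phi_t)$. Restricting the response to a finite-dimensional affine family gives a second-order cone program, whose feasible points yield points of $\mathbb A$.

The proof of Theorem 1 uses optimality in (11) only to identify the limit with $\tilde y_s$. With any other target in $\mathbb A$, the mean converges to that target.

### B. Structure

Suppose, as in [2], that $K^\circ$ is structured and has a block diagonal Lyapunov matrix, and that the weights are block diagonal. Restrict (11) to $K=K^\circ$. Then $K_j=K^\circ$ for all $j$, and (5), (6), (14) and (15) couple only neighbors, apart from the shared scalar $\psi$. The cost and the squared terminal norm are sums of local terms, and $\lambda_k$ is one further shared scalar.

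For general targets, (5) needs network-wide information. Problem (18) still keeps its structure if (14b) is replaced by the stronger local constraint $\|\mathrm{col}(z,v)-\theta_j^*\|_\infty\le D\omega_j$. The proof covers both versions.

### C. Main result

Let $\bar e(k+1)=A_{K_k}\bar e(k)+w(k)$, $\bar e(0)=0$, be the linear response to the noise.

**Theorem 1.** *Let Assumptions 1–3 hold. For every sufficiently small $\eta>0$ there are $\Gamma>0$ and $q\in(0,1)$ such that the following holds for every $N\ge1$, every deterministic reference sequence and every $x(0)$ for which (18) is feasible at $k=0$.*

1. *Problem (18) is feasible for all $k\ge0$ and every disturbance sequence.*
2. *The chance constraints (2) hold in closed loop for all $k\ge0$ and all laws in $\mathcal W$.*
3. *Suppose the reference is constant from time $k_0$ on, with target steady-state $\theta^*$, and put $k_1=3k_0+N$. Then, for every disturbance sequence and all $k\ge k_1$,*

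$$\|\xi(k)-\theta^*-L_{K_k}\bar e(k)\|\le\Gamma q^{k-k_1}.\tag{19}$$

*In case 3, $\sup_{\mathcal W}\|\mathbb E\{\xi(k)\}-\theta^*\|\le\Gamma q^{k-k_1}$. Thus $\mathbb E\{y(k)\}$ converges exponentially to $y_{ref}$ if $y_{ref}\in\mathbb Y$, and to the nearest point $\tilde y_s\in\mathbb Y$ otherwise.*

For the converse, let $\nu$ be the minimum of $p_{\mathcal I}/\operatorname{rank}G_{\mathcal I}$ over the groups that are not scalar, with $\nu=1$ if there are none. Let $\mathbb A_\nu$ and $\mathbb Y_\nu$ be the sets (10) computed with $\nu\Sigma^w$ in place of $\Sigma^w$.

**Theorem 2.** *Let Assumption 1 hold.*

1. *If $\theta$ is trackable, then $(\theta,c,K)\in\mathbb A_\nu$ for some $c$ and $K$.*
2. *Suppose $\begin{bmatrix}A-\zeta I&B\\C&0\end{bmatrix}$ has full column rank for all $|\zeta|=1$. Replace (4) by the requirements that $\sup_k\sup_{\mathcal W}\|\mathbb E\{\xi(k)\}\|<\infty$ and $\sup_{\mathcal W}\|\mathbb E\{y(k)\}-\bar y\|\to0$. Then $\bar y\in\mathbb Y_\nu$.*

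**Corollary 1.** *Under Assumptions 1–3, the set of outputs of trackable vectors contains $\mathbb Y$ and is contained in $\mathbb Y_\nu$. If all groups are scalar, it equals $\mathbb Y$. In that case no controller as in Definition 1 has a smaller limiting offset $\lim_k\|\mathbb E\{y(k)\}-y_{ref}\|_T$ than the MPC.*

**Remark 2.** Randomized controllers must be excluded. The point $a^\circ$ remains admissible for slightly larger probability levels. A controller could therefore run it with probability $1-\epsilon$ and head for $\theta^\circ+(\theta-\theta^\circ)/\epsilon$ otherwise, which produces any mean $\theta\in\Theta$. Note also that Theorem 2 concerns the whole class $\mathcal W$. We claim no converse for a known distribution or for independent noise alone.

## V. Examples

### A. A persistent offset in the scheme of [2]

Let $x(k+1)=u(k)+w(k)$, $y=x$ and $x(0)=0$, with $w(k)$ independent and uniform on $[-1,1]$. Impose $|x|\le2$ and $|u|\le2$ at level $2/3$. Take $K=0$, $N=1$ and $Q=R=T=P=1$. In [2], the stationary PRS and the set of admissible outputs are then both $[-1,1]$.

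In Mode 1 the cost is

$$2(v-y_s)^2+(x(k)-y_s)^2+(y_s-y_{ref})^2.$$

With the maximal or an ellipsoidal terminal set, $u(k)=v=y_s$ is the projection of $(x(k)+y_{ref})/2$ onto an interval $[-\alpha,\alpha]$ with $\alpha\le1$. Hence $|x(k)|\le2$, and Mode 1 is always feasible.

Let $y_{ref}\le1$ and $k\ge1$. From $x(k)\le1+w(k-1)$ we get $u(k)\le1+\tfrac12\min\{0,w(k-1)\}$, and so

$$\mathbb E\{y(k+1)\}\le7/8.$$

No admissible reference in $(7/8,1]$ is tracked, contrary to [2, Thm. 1]. The cost decrease inequality in that proof contains a positive constant and does not imply convergence. By Theorem 1, the present controller tracks all of these references.

### B. No fixed gain suffices

Take $M$ copies of $x_i(k+1)=0.8x_i(k)+u_i(k)+w_i(k)$, $y_i=x_i$, with $\Sigma^w=I/9$. Impose $x_i\le5$, $x_i\ge-5$, $u_i\ge0$ and $u_i\le5$ separately at level $0.9$, so that $\kappa_r=3$.

The scalar gain $-h$ has state back-off $s_h=(0.36+1.6h-h^2)^{-1/2}\ge1$ and input back-off $|h|s_h$. Since $v_s=0.2z_s$, admissibility requires

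$$5|h|s_h\le y_i\le5-s_h.$$

Dense gains do no better, by Lemma 1 applied to the $(x_i,u_i)$ block of $S(K)$. The value $y_i=0$ is admissible with $h=0$, and $y_i=4$ is admissible with $h=0.8$. By convexity, $\mathbb Y=[0,4]^M$.

Since $0.36(1+5|h|)^2\ge0.36+1.6h-h^2$, we have $(1+5|h|)s_h\ge5/3$. Each interval above therefore has length at most $10/3$. Every fixed gain covers at most the fraction $(5/6)^M$ of the volume of $\mathbb Y$.

The distribution-free back-offs of [2] are larger by a factor of at least $\sqrt{10M/9}$. They leave no admissible output, for any gain, once $M\ge9$.

### C. Conclusion

For scalar chance constraints with a strictly admissible operating point, the references that deterministic controllers can track uniformly over $\mathcal W$ are exactly those admissible for some static gain. One MPC with a scheduled gain tracks all of them at an exponential rate. We have not closed the gap between $\mathbb Y$ and $\mathbb Y_\nu$ for general polytopes, and we have not optimized the step size $\eta$.

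## Appendix

### A. Auxiliary lemmas

The first lemma is the standard reduction to static feedback. See [12] for a finite-horizon version.

**Lemma 1.** *Let $S\succeq0$ satisfy*

$$S_{xx}=[A\ B]\,S\,[A\ B]^\top+\Sigma^w.\tag{20}$$

*Then $K=S_{ux}S_{xx}^{-1}$ is stabilizing and $S(K)\preceq S$.*

*Proof.* We have $S_{xx}\succeq\Sigma^w\succ0$, and the Schur complement gives $S\succeq L_KS_{xx}L_K^\top$. Thus $S_{xx}\succeq A_KS_{xx}A_K^\top+\Sigma^w$. It follows that $A_K$ is Schur and, by iteration, that $\Sigma(K)\preceq S_{xx}$. Hence $S(K)\preceq L_KS_{xx}L_K^\top\preceq S$. ∎

**Lemma 2.** *The set $\mathbb A$ is compact. The maps $a\mapsto\Sigma(K)$ and $a\mapsto s(a)$ are Lipschitz on $\mathbb A$, and $\beta$ is Lipschitz on $\mathbb A\times\mathbb A\times[0,1]$. Moreover,*

$$s(\beta(a,a',\mu))\le(1-\mu)s(a)+\mu s(a').$$

*In particular, $\beta$ maps this domain into $\mathbb A$, and $\mathbb Y$ is convex.*

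*Proof.* On $\mathbb A$ we have $\theta\in\Xi$ and $0\le s(a)\le b-G\theta$. This bounds $c$ and every $\sigma_r(K)$; for a two-sided group, add its two rows. The $g_r$ span the space, so $S(K)$ is bounded. Since $\Sigma(K)\succeq\Sigma^w$, so is $K$. Any limit of pairs $(K,\Sigma(K))$ satisfies the Lyapunov equation with a positive definite solution, so the limiting gain is stabilizing. Hence $\mathbb A$ is compact.

In (12), the state block of $\Phi_0$ is $I$ and that of $\Phi_{t+1}$ is $[A\ B]\Phi_t$. Thus $S$ satisfies (20). Since $S_{xx}\succeq\Sigma^w$, the map $\beta$ is smooth wherever both gains are stabilizing. The maps $\Sigma(K)$ and $\Sigma(K)^{1/2}$ are smooth for stabilizing $K$. The square root in (8) is the norm of $\mathrm{col}(\Sigma(K)^{1/2}L_K^\top g_r,c_r)$. All three maps are therefore locally Lipschitz, and hence Lipschitz on compact sets.

By Lemma 1 and the triangle inequality in $\ell^2$,

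$$\sigma_r(S_{ux}S_{xx}^{-1})\le\sqrt{g_r^\top Sg_r}\le(1-\mu)\sigma_r(K)+\mu\sigma_r(K').$$

Finally, $c_r+\kappa_r\sqrt{\sigma^2+c_r^2}$ is convex in $(\sigma,c_r)$ and nondecreasing in $\sigma\ge0$. ∎

Write $A_{k:j}=A_{K_{k-1}}\cdots A_{K_j}$, with $A_{j:j}=I$. The constants $\ell_i$ below do not depend on $\eta$, $N$, the time or the references.

**Lemma 3.** *For all $j$, we have $a_j\in\mathbb A$, $\|a_{j+1}-a_j\|\le\ell_0\eta\mu_j$ and $(\bar\theta_j,\delta\mu_j)\in\Pi_j$. For sufficiently small $\eta$, also*

$$s^{(j)}\le s(a_j)+\delta\mu_j\mathbf 1,\qquad\|A_{k:j}\|\le\ell_1q_0^{k-j}\quad(k\ge j),\tag{21}$$

*with a constant $q_0<1$.*

*Proof.* Lemma 2 gives $a_j\in\mathbb A$. By construction, $|\mu_{j+1}-\mu_j|\le\eta\mu_j$. Moreover, $\omega_j<1$ implies $\omega_j=\mu_j$ and $\hat a_j=a_j^*$. Thus $\hat a_{j+1}\ne\hat a_j$ is possible only if $\mu_j=1$, in which case $a_j=a^\circ$. In all cases $a_j=\beta(\hat a_{j+1},a^\circ,\mu_j)$, and the increment bound follows from Lemma 2.

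Lemma 2 and Assumption 3 give $G\bar\theta_j+s(a_j)\le b-2\delta\mu_j\mathbf 1$. Hence $(\bar\theta_j,\delta\mu_j)$ satisfies the first two conditions of (15). If $\omega_j=1$, the third holds by the choice of $D$. Otherwise its left side is $\mu_j(\|\theta^\circ-\theta_j^*\|_\infty+\delta)\le D\omega_j$.

Choose $\gamma>0$ with $\gamma\kappa_r\sigma_r(K)\le\delta$ on $\mathbb A$ for all $r$, and put $\hat\Sigma_j=(1+\gamma\mu_j)\Sigma(K_j)$. Then $\|\hat\Sigma_{j+1}-\hat\Sigma_j\|\le\ell_2\eta\mu_j$. If $\ell_2\eta\le\gamma\lambda_{\min}(\Sigma^w)$, it follows that

$$A_{K_j}\hat\Sigma_jA_{K_j}^\top+\Sigma^w=\hat\Sigma_j-\gamma\mu_j\Sigma^w\preceq\hat\Sigma_{j+1}.\tag{22}$$

By induction, $\Sigma_j\preceq\hat\Sigma_j$. Row $r$ of $s^{(j)}-s(a_j)$ is therefore at most $\kappa_r\gamma\mu_j\sigma_r(K_j)\le\delta\mu_j$.

By compactness, $\Sigma^w\preceq\hat\Sigma_j\preceq\ell_3\Sigma^w$ with $\ell_3>1$. So (22) gives $A_{K_j}\hat\Sigma_jA_{K_j}^\top\preceq q_0^2\hat\Sigma_{j+1}$ with $q_0^2=1-1/\ell_3$. Iterating yields $A_{k:j}\Sigma^wA_{k:j}^\top\preceq q_0^{2(k-j)}\ell_3\Sigma^w$. ∎

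The next lemma uses the stopping argument behind the maximal inequalities of Kolmogorov and Marshall [18].

**Lemma 4.** *Let $e(k)=x(k)-z(0|k)$ under (5), (6) and (17). For every group $\mathcal I$, every $k$ and every law in $\mathcal W$,*

$$\mathbb P\big(G_{\mathcal I}L_{K_k}e(k)\le s_{\mathcal I}^{(k)}\big)\ge p_{\mathcal I}.$$

*Proof.* We have $e(0)=0$ and $e(k)=\lambda_k(A_{K_{k-1}}e(k-1)+w(k-1))$. Fix $k$ and define

$$E_t=\sum_{j=k-t}^{k-1}A_{k:j+1}w(j),\qquad t=0,\dots,k.$$

Then $e(k)=\sum_{t=1}^k\lambda_k\cdots\lambda_{k-t+1}(E_t-E_{t-1})$. The weights lie in $[0,1]$ and are nonincreasing in $t$. Summation by parts shows that $e(k)$ is a convex combination of $E_0=0,E_1,\dots,E_k$.

Let $\mathcal R=\{e\mid G_{\mathcal I}L_{K_k}e\le s_{\mathcal I}^{(k)}\}$. Let $\tau$ be the first $t$ with $E_t\notin\mathcal R$, or $k$ if there is none. By convexity, $e(k)\notin\mathcal R$ implies $E_\tau\notin\mathcal R$.

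The gains are deterministic, so (3) makes $(E_t)$ a martingale in $t$ with $\mathbb E\{E_kE_k^\top\}\preceq\Sigma_k$. By optional stopping, $Y=G_{\mathcal I}L_{K_k}E_\tau$ has zero mean and

$$\mathbb E\{YY^\top\}\preceq V:=G_{\mathcal I}L_{K_k}\Sigma_kL_{K_k}^\top G_{\mathcal I}^\top.$$

It remains to show $\mathbb P(Y\le s_{\mathcal I}^{(k)})\ge p_{\mathcal I}$.

- For a one-sided group, this is Cantelli's inequality.
- For a two-sided group, apply Markov's inequality to $(Y_r-c_r^{(k)})^2$.
- Otherwise, $Y$ lies in the range of $V$ almost surely, so $Y_r^2\le V_{rr}\,Y^\top V^\dagger Y$. Apply Markov's inequality with $\mathbb E\{Y^\top V^\dagger Y\}\le\operatorname{rank}G_{\mathcal I}$. ∎

The last lemma expresses the sharpness of the Cantelli and Selberg bounds [13], [14]. We prove it in the form needed.

**Lemma 5.** *Let $p\in(0,1)$, and let $\mathcal J=(-\infty,h]$ or $\mathcal J=[-h',h]$ with $h,h'\ge0$. Call $\sigma\ge0$ tolerated if $\mathbb P(Y\in\mathcal J)\ge p$ for every finitely supported $Y$ with $\mathbb EY=0$ and $\mathbb EY^2\le\sigma^2$. The tolerated values form a compact interval $[0,\bar\sigma]$, and each satisfies $\sigma\sqrt{p/(1-p)}\le h$. In the two-sided case there is also a number $c$ with*

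$$c+\psi\le h,\qquad-c+\psi\le h',\qquad\text{where }\psi=\sqrt{(\sigma^2+c^2)/(1-p)}.$$

*Proof.* The value $0$ is tolerated, with $c=0$. A violating $Y$ still violates after being shrunk slightly, so the tolerated values form a closed interval.

Let $\sigma>0$ be tolerated. For $y>h$, the zero-mean law on $\{y,-\sigma^2/y\}$ has variance $\sigma^2$ and mass $\sigma^2/(\sigma^2+y^2)$ at $y$. Letting $y\downarrow h$ gives $\sigma^2/(\sigma^2+h^2)\le1-p$. This is the first bound, and it shows $\bar\sigma<\infty$.

In the two-sided case assume $0<h\le h'$, by symmetry. If $h'\ge h+2\sigma^2/h$, take $c=-\sigma^2/h$. Then $(\sigma^2+c^2)/(h-c)^2=\sigma^2/(\sigma^2+h^2)$, so $\psi\le h-c$ and both inequalities hold.

Otherwise take $c=(h-h')/2$ and $l=(h+h')/2$. Then $|c|<l$ and $|c|l<\sigma^2+c^2$. It suffices to show $\psi\le l$. If this fails, choose $\alpha$ with

$$\max\{1-p,|c|/l\}<\alpha<\min\{1,(\sigma^2+c^2)/l^2\}.$$

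Let $Y=c\pm l$ with probabilities $(\alpha\mp c/l)/2$, and $Y=c$ otherwise. Then $\mathbb EY=0$ and $\mathbb EY^2=\alpha l^2-c^2<\sigma^2$. A slightly enlarged $Y$ leaves $\mathcal J$ with probability at least $\alpha>1-p$, a contradiction. ∎

### B. Proof of Theorem 1

We prove the three assertions in turn, with $\eta$ small enough for Lemma 3.

#### Recursive feasibility

Take a feasible point at time $k$. Put $j=k+N$ and $\Delta=z(N|k)-z_s$. At time $k+1$, choose $\lambda_{k+1}=1$, shift the nominal sequences and append the input $v_s+K^\circ\Delta$.

The constraints are indexed by absolute time, so the shifted pairs remain feasible. The appended pair is $\xi_f=\theta+L_{K^\circ}\Delta$. By (15), (16) and (21),

$$G\xi_f\le G\theta+\psi\mathbf 1\le b-s^{(j)},\qquad\|\xi_f-\theta_j^*\|_\infty\le D\omega_j.$$

Hence $\xi_f\in\mathbb Z_j$, for either version of (14b).

For the terminal constraint we use Hoffman's bound [19]. It states that the distance from a point to a nonempty polyhedron is at most a constant times its largest constraint violation, where the constant depends only on the constraint matrix and the norm. All $\Pi_j$ have the same constraint matrix, and they are nonempty by Lemma 3.

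By Lemmas 2 and 3, the point $(\theta,\psi)\in\Pi_j$ violates the first two conditions defining $\Pi_{j+1}$ by at most a constant times $\eta\mu_j$. After a retreat step it satisfies the third, by the choice of $D$. After an approach step the target is unchanged, so it violates the third by at most $D\eta\mu_j$. There is therefore $(\theta',\psi')\in\Pi_{j+1}$ with

$$\|z_s'-z_s\|_{P_f}+|\psi'-\psi|\le\ell_4\eta\mu_j.$$

The new terminal state is $z^+=z_s+A_{K^\circ}\Delta$, and

$$\|z^+-z_s'\|_{P_f}\le\rho\psi+\|z_s'-z_s\|_{P_f}\le\psi'-(1-\rho)\psi+\ell_4\eta\mu_j.$$

Since $\psi\ge\delta\mu_j$, this is at most $\psi'$ whenever $\ell_4\eta\le(1-\rho)\delta$. The candidate is feasible for every value of $w(k)$.

#### Closed-loop chance constraints

We have $\xi(k)=\mathrm{col}(z(0|k),v(0|k))+L_{K_k}e(k)$. The first term always satisfies (14a) with $j=k$. Lemma 4 now gives (2).

#### Convergence

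The target is constant from index $k_0+N$ on, and $\mu_{k_0+N}\ge(1-\eta)^{k_0}$. From that index on, a retreat step occurs only while $\mu_j<\omega_j=1$. Since $(1+\eta)^2(1-\eta)\ge1$, there are at most $2k_0$ such steps, and all later steps are approach steps. Hence $\omega_k\le(1-\eta)^{k-k_1}$ for $k\ge k_1$.

Let $\chi(k)=x(k)-\bar e(k)$. The noise cancels:

$$\chi(k+1)=A_{K_k}\chi(k)+B\big(v(0|k)-K_kz(0|k)\big).$$

The nominal pairs lie in $\Xi$, the gains are bounded and $\chi(0)=z(0|0)$. By (21), $\chi$ is bounded by a constant independent of the noise, the references and $N$.

Write $\theta^*=\mathrm{col}(z^*,v^*)$ and $d(k)=v(0|k)-v^*-K_k(z(0|k)-z^*)$. For $k\ge k_1$, constraint (14b) gives $\|d(k)\|\le\ell_5(1-\eta)^{k-k_1}$. Also,

$$\chi(k+1)-z^*=A_{K_k}(\chi(k)-z^*)+Bd(k),$$

$$\xi(k)-\theta^*-L_{K_k}\bar e(k)=L_{K_k}(\chi(k)-z^*)+\mathrm{col}(0,d(k)).$$

Together with (21), this proves (19) for any $q\in(\max\{q_0,1-\eta\},1)$. Since $\mathbb E\{\bar e(k)\}=0$, taking expectations completes the proof. ∎

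### C. Proof of Theorem 2

We test the controller with finitely supported laws under which at most one disturbance is nonzero. Such a law satisfies the first condition in (3) as soon as every $w(j)$ has zero mean. Indeed, for any bounded function $\varphi$ of the other disturbances, $\mathbb E\{w(j)\varphi\}=\varphi(0)\mathbb E\{w(j)\}$.

The proof first shows that the response to a single impulse is asymptotically linear. It then bounds the energy of this response and extracts a static gain.

#### Asymptotic linearity

This step adapts the observation that an estimator which is unbiased for all error laws must be linear [20], [21].

Let $f_k^0$ be the value of $\xi(k)-\theta$ under zero noise. By (4), $f_k^0\to0$. Passing to the limit in (1) and (2) gives $\theta\in\Theta$ and $h:=b-G\theta\ge0$.

For $1\le t\le k$, let $f_k(t,w)$ be the value of $\xi(k)-\theta$ when $w(k-t)=w$ and all other disturbances vanish. Fix $t$ and finitely many vectors $w^i$ and weights $\alpha_i\ge0$ with $\sum_i\alpha_iw^i=0$. For small $\epsilon>0$, independent of $k$, give $w(k-t)$ mass $\epsilon\alpha_i$ at $w^i$ and the remaining mass at $0$. This law is in $\mathcal W$, so (4) implies

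$$\sum_i\alpha_if_k(t,w^i)\to0\qquad(k\to\infty).$$

Let $\Phi_{k,t}$ be the matrix with columns $f_k(t,\mathbf e_i)$, where $\mathbf e_i$ are the unit vectors. Apply the last relation first to the pairs $\pm\mathbf e_i$. Then apply it to $w$ with weight $1$ and the vectors $-\operatorname{sign}(w_i)\mathbf e_i$ with weights $|w_i|$. For each fixed $t$ and $w$, this gives

$$f_k(t,w)-\Phi_{k,t}w\to0.\tag{23}$$

By (1) and causality, the state blocks satisfy

$$\Phi_{k+1,t+1}^x=[A\ B]\Phi_{k,t},\qquad\Phi_{k+1,1}^x\to I.\tag{24}$$

#### Energy bound

For $r\in\mathcal I$, let $\mathcal J_r=[-h_{r'},h_r]$ if $\mathcal I=\{r,r'\}$ is two-sided, and $\mathcal J_r=(-\infty,h_r]$ otherwise. Let $\bar\sigma_r$ be given by Lemma 5 for $\mathcal J_r$ and $p_{\mathcal I}$. Put $S_k^H=\sum_{t=1}^H\Phi_{k,t}\Sigma^w\Phi_{k,t}^\top$ for $k\ge H$. We claim that

$$\limsup_{k\to\infty}g_r^\top S_k^Hg_r\le\bar\sigma_r^2\qquad\text{for all }r\text{ and }H.\tag{25}$$

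Suppose not, and let $\phi_{k,t}=(\Sigma^w)^{1/2}\Phi_{k,t}^\top g_r$. Along a subsequence, each $\|\phi_{k,t}\|$ with $t\le H$ converges in $[0,\infty]$, and the squared limits sum to more than $\bar\sigma_r^2$. Discard the indices $t$ with limit zero. Along a further subsequence, the remaining directions converge to unit vectors $n_t$. We can then choose finite $\alpha_t>0$ with

$$\liminf_k\phi_{k,t}^\top n_t\ge\alpha_t,\qquad\sigma^2:=\sum_t\alpha_t^2>\bar\sigma_r^2.$$

Since $\sigma$ is not tolerated, there is a finitely supported $Y$ with $\mathbb EY=0$, $\mathbb EY^2\le\sigma^2$ and $\mathbb P(Y\in\mathcal J_r)<p_{\mathcal I}$.

For each $k$ in the subsequence, define a disturbance law as follows. Draw $t$ with probability $\alpha_t^2/\sigma^2$, independently of $Y$, and set

$$w(k-t)=\frac{Y}{\alpha_t}(\Sigma^w)^{1/2}n_t.$$

All other disturbances are zero. For each fixed $t$, the vector $w(k-t)$ has zero mean and second moment

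$$\frac{\mathbb EY^2}{\sigma^2}(\Sigma^w)^{1/2}n_tn_t^\top(\Sigma^w)^{1/2}\preceq\Sigma^w.$$

The law is therefore in $\mathcal W$.

The impulses range over a finite set that does not depend on $k$. By (23), for each outcome $(t,Y)$,

$$g_r^\top(\xi(k)-\theta)=Y\,\frac{\phi_{k,t}^\top n_t}{\alpha_t}+o(1).$$

The fraction has lower limit at least $1$, and $\mathcal J_r$ is a closed interval containing $0$. For large $k$, the event $Y\notin\mathcal J_r$ therefore forces a violation in group $\mathcal I$. This contradicts (2) and proves (25).

#### Extraction of a static gain

By (25) and Assumption 1, $S_k^H$ is bounded in $k$ for each $H$. Choose a diagonal subsequence along which the Cesàro means in $k$ converge for every $H$, with limits $S^H$. These limits are unchanged by a shift of $k$. Hence (24) and (25) give

$$S_{xx}^{H+1}=[A\ B]\,S^H\,[A\ B]^\top+\Sigma^w,\qquad g_r^\top S^Hg_r\le\bar\sigma_r^2.$$

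The matrices $S^H\succeq0$ are nondecreasing and bounded, so their limit satisfies (20). Lemma 1 yields a stabilizing $K$ with $\sigma_r(K)\le\bar\sigma_r$ for all $r$.

Now apply Lemma 5. On the scalar groups it gives shifts with $[s(S(K),c)]_r\le h_r$, and this remains true when $S(K)$ is replaced by $\nu S(K)$. On every other group it gives

$$h_r\ge\sigma_r(K)\sqrt{p_{\mathcal I}/(1-p_{\mathcal I})}\ge\kappa_r\sqrt\nu\,\sigma_r(K).$$

Hence $(\theta,c,K)\in\mathbb A_\nu$, which is the first assertion.

#### Output convergence

Write the matrix in the second assertion as $F_0+\zeta F_1$. Its pseudoinverse is a smooth left inverse on the unit circle. The Fourier coefficients $\Lambda_t$, $t\in\mathbb Z$, of this inverse are absolutely summable. The matrix $\Lambda_tF_0+\Lambda_{t-1}F_1$ equals $I$ for $t=0$ and vanishes otherwise.

Let $\bar\xi(k)=\mathbb E\{\xi(k)\}$, extended by zero to $k<0$, and put $\varphi(k)=F_0\bar\xi(k)+F_1\bar\xi(k+1)$. Since $\bar\xi$ is bounded,

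$$\bar\xi(k)=\sum_{t\in\mathbb Z}\Lambda_t\,\varphi(k+t).$$

For $k\ge0$ we have $\varphi(k)=\mathrm{col}(0,\mathbb E\{y(k)\})$. Thus $\varphi$ is bounded and converges to $\mathrm{col}(0,\bar y)$, both uniformly over $\mathcal W$. So (4) holds with $\theta=\sum_t\Lambda_t\,\mathrm{col}(0,\bar y)$, whose output is $\bar y$. The first assertion applies. ∎

### D. Proof of Corollary 1

Let $x(0)$ be the state component of $\theta^\circ$. By Assumption 3 and Lemma 3, the constant nominal trajectory $\theta^\circ$ with $(\theta,\psi)=(\theta^\circ,\delta)$ is feasible at $k=0$ for every reference. Theorem 1 then shows that every point of $\mathbb Y$ is the output of a trackable vector. Theorem 2 gives the inclusion in $\mathbb Y_\nu$. If all groups are scalar, then $\nu=1$, and the last claim follows from (11). ∎
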